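# A Sharp Factor of Two for Predictive Density Estimators of Normal Scale Mixtures Under S-Hellinger Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For predicting a location density $q(y-\theta)$ under the S-Hellinger distance of index $\alpha$, Ommane and Ouassou (2019) proposed a normalized power mean of the posterior. We determine how far this estimator can be improved when $0<\alpha<1$ and $\int q^{1+\alpha}<\infty$. If $q$ is a scale mixture of normals, then in every dimension and for every proper posterior, its posterior risk is at most that of every plug-in estimator and at most twice that of any estimator. With a flat prior and an observation from a location family, its risk is at most twice the minimax risk. The constant 2 is sharp for each such $\alpha$ and $q$. The proof rests on a majorization inequality, previously known for the normal density: the normalized power mean is always flatter than $q$. No constant bound holds for mixtures of two centered normals with non-proportional covariances. For products of slightly truncated normals, the ratio can grow exponentially with the dimension.

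**Key words:** S-Hellinger distances, predictive density estimation, scale mixtures of normals, risk lower bounds, majorization, plug-in estimators.

**AMS 2010 Mathematics Subject Classification:** 62C10, 62C20, 62H12, 60E15.

**Résumé.** Soit $q$ un mélange d'échelle de lois normales, avec $0<\alpha<1$ et $\int q^{1+\alpha}<\infty$. Pour toute loi a posteriori propre, le risque S-Hellinger a posteriori de la moyenne de puissance normalisée vaut au plus deux fois le risque optimal. Cette constante est optimale. La preuve repose sur une inégalité de majorisation. Des exemples montrent que le rapport peut être arbitrairement grand hors de cette classe.

## 1. Introduction

Suppose that a future $d$-variate observation $Y$ has density $q_\theta(y)=q(y-\theta)$, with $q$ known and $\theta\in\mathbb R^d$ unknown. We estimate $q_\theta$ from data $X$, whose model is arbitrary unless specified. The loss of a probability density $g$ is the S-Hellinger distance of Ghosh et al. (2017),

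$$D_{S_\alpha}(q_\theta,g)=s\,\|g^\beta-q_\theta^\beta\|_2^2,\qquad \beta=\frac{1+\alpha}{2},\quad s=\frac1\beta. \tag{1}$$

Put $f=q^\beta$. For a probability measure $\mu$ on $\mathbb R^d$, define

$$k_\mu(y)=\int f(y-\theta)\,\mu(d\theta),\qquad \hat q_\mu=\frac{k_\mu^{\,s}}{\int k_\mu^{\,s}}. \tag{2}$$

When $\mu$ is the posterior under a prior $\pi$, this is the estimator $\hat q_\pi$ of Ommane and Ouassou (2019, Proposition 1). When $X$ has density $p(x-\theta)$ and the prior is flat, it is their benchmark, which we denote by $\hat q_U$. They state that $\hat q_\pi$ is Bayes and that $\hat q_U$ is minimax. They then study the inefficiency of plug-in estimators in the normal case, and leave scale mixtures of normals open.

The Bayes property is known for $\alpha=0$ (Corcuera and Giummolè (1999)) and for $\alpha=1$ (Kubokawa et al. (2015)). For $0<\alpha<1$, both the Bayes and the minimax claims fail, because normalizing an unconstrained minimizer does not solve the constrained problem. This is elementary (Section 2). Our question is how much the normalization can cost. For scale mixtures of normals, we show that the worst case is exactly a factor of two, whatever the dimension and the mixing distribution.

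The main step is to prove that $\hat q_\mu$ is majorized by $q$ for every $\mu$. For a normal target and a normal posterior, this is the familiar expansion of the variance. Its benefits for plug-in estimators were studied by Kubokawa et al. (2015), including scale mixtures when $\alpha=1$, and by L'Moudden and Marchand (2018).

For normal $q$ and arbitrary $\mu$, the majorization follows from Melbourne and Roberto (2023), Kalaj (2024, Theorem 2.3), or De Philippis and Shenfeld (2024, Theorem 1.10). The associated norm inequality goes back to Carlen (1991). These results use curvature conditions which hold for the pair $(\hat q_\mu,q)$, for all $\mu$, only if $q$ is normal. They therefore do not cover Student, Laplace or contaminated normal targets. To our knowledge, the inequality for scale mixtures and the resulting risk bounds are new.

Section 2 reduces the risks to two numbers. Section 3 gives the majorization inequality, the lower bound, its sharpness, and two counterexamples outside the class. Section 4 concludes, and the appendix proves the majorization inequality.

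## 2. Bayes and minimax risks for a general location family

Unless stated otherwise, $0<\alpha<1$ and $\int q^{1+\alpha}<\infty$. Thus $1<s<2$, $\|f\|_s=1$ and $f\in L_2$. We write $\phi_\tau$ for the $\mathcal N_d(0,\tau I_d)$ density, $B_b$ for the open centered ball of radius $b$, and $|E|$ for the volume of a set $E$. The posterior risk is

$$\rho_\mu(g)=\int D_{S_\alpha}(q_\theta,g)\,\mu(d\theta).$$

Set

$$A=s\|f\|_2^2,\qquad t=\frac{\|k_\mu\|_2}{\|f\|_2},\qquad v=\frac{t}{\|k_\mu\|_s}=\left(\frac{\int\hat q_\mu^{\,1+\alpha}}{\int q^{1+\alpha}}\right)^{1/2}. \tag{3}$$

Jensen's inequality gives $0<t\le1$ and $0<\|k_\mu\|_s\le1$. Distinct translates of $q$ are distinct densities, so both upper bounds are strict unless $\mu$ is a point mass. Hence $t<1$ and $v>t$ for nondegenerate $\mu$.

**Proposition 1.** *For every density $g$,*

$$\rho_\mu(g)\ge A\left\{1-t^2+\left(\frac{\|g^\beta\|_2}{\|f\|_2}-t\right)^2\right\}. \tag{4}$$

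*If $g^\beta\in L_2$, equality holds exactly when $g=\hat q_\mu$ almost everywhere. Moreover,*

$$\rho_\mu(\hat q_\mu)=A\{1-t^2+(v-t)^2\},\qquad \inf_g\rho_\mu(g)=A(1-t^2). \tag{5}$$

*Proof.* Expanding the square gives

$$\rho_\mu(g)=A(1-t^2)+s\|g^\beta-k_\mu\|_2^2 .$$

The triangle inequality yields (4), with equality exactly when $g^\beta$ is proportional to $k_\mu$. This also gives the first formula in (5).

For the second, take the density $g_\tau=k_\mu^s+(1-\int k_\mu^s)\phi_\tau$. Since $\beta\le1$, we have $0\le g_\tau^\beta-k_\mu\le\phi_\tau^\beta$. Since $\alpha>0$, we have $\|\phi_\tau^\beta\|_2\to0$ as $\tau\to\infty$. □

This approximation is uniform in $\mu$. For a proper prior, the infimum of the Bayes risk is therefore $A\,\mathbb E(1-t^2)$, the expectation being over the marginal law of $X$.

**Proposition 2.** *Let $X$ have density $p(x-\theta)$ on $\mathbb R^d$, and let $\mu$ be the law of $\theta-X$. Every estimator of the form $g(y-X)$ has constant risk $\rho_\mu(g)$. In particular, $\hat q_U(y|x)=\hat q_\mu(y-x)$ has risk $\rho_\mu(\hat q_\mu)$. The minimax risk is $A(1-t^2)$.*

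*Proof.* The first assertions follow from the translation invariance of (1). By (5), the minimax risk is then at most $A(1-t^2)$.

For the converse we use the truncation argument of Girshick and Savage (1951). Let $t_M$ correspond to $\mu$ conditioned on $B_M$, for $M$ large. Average the risk of an arbitrary estimator over $\theta\in B_L$, with $L>M$, and keep only the region $|x|<L-M$, $|\theta-x|<M$. Applying (4) at each $x$ bounds this average below by

$$(1-M/L)^d\,\mu(B_M)\,A(1-t_M^2).$$

Let $L\to\infty$, then $M\to\infty$. The conditioned measures converge to $\mu$ in total variation, so $t_M\to t$. □

**Example 1 (Normal model).** Let $q=\phi_{\sigma_y^2}$. Then $f$ is proportional to $\phi_{\sigma_y^2/\beta}$, so for $m\ge1$,

$$\frac{\|f*\phi_\tau\|_m}{\|f\|_m}=\left(1+\frac{\beta\tau}{\sigma_y^2}\right)^{-\frac{d(m-1)}{2m}}. \tag{6}$$

For $p=\phi_{\sigma_x^2}$ and the flat prior, $t=(1+\beta\sigma_x^2/\sigma_y^2)^{-d/4}$ and $v=t^\alpha$. The risk of $\hat q_U$ is $A(1+t^{2\alpha}-2t^{1+\alpha})$, as in formula (16) of Ommane and Ouassou (2019). It exceeds the minimax risk by $A(t^\alpha-t)^2$.

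In general the excess is $A(v-t)^2$, so the problem is to bound $v$ from above.

## 3. Limits on improvement for scale mixtures of normals

### 3.1. The predictive density is flatter than the target

Let $\mathcal C$ be the class of densities, in any dimension, of the form

$$q(y)=\exp\{-\psi(|y|^2)\}\quad(y\ne0),\qquad \psi:(0,\infty)\to\mathbb R\ \text{ concave}.$$

By Hölder's inequality, mixtures of log-convex functions are log-convex. Hence $\mathcal C$ contains every scale mixture $\int_{(0,\infty)}\phi_\tau\,H(d\tau)$.

Let $\mathcal P$ be the class of finite products of members of $\mathcal C$ over disjoint blocks of coordinates. It includes, for example, vectors with independent Laplace or Student coordinates.

A density $g$ is *majorized* by a density $h$, written $g\prec h$, if

$$\int(g-a)_+\le\int(h-a)_+\qquad\text{for all }a>0.$$

**Theorem 1 (Majorization).** *Let $q\in\mathcal P$ and $0<\beta\le1$, with no further integrability assumption. Then $\hat q_\mu\prec q$ for every probability measure $\mu$.*

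*Proof.* See the appendix. □

**Remark 1.** Let $q\in\mathcal C$ and $|E|=|B_b|$. Taking $a$ to be the value of $q$ on the boundary of $B_b$ gives

$$\int_E\hat q_\mu\le\int(\hat q_\mu-a)_++a|E|\le\int_{B_b}q. \tag{7}$$

So a prediction region of given nominal level under $\hat q_\mu$ is never smaller than the best region available when $\theta$ is known. The densities (2) are also the Bayes rules for a range of Amari's divergences (Corcuera and Giummolè (1999)), and (7) applies to those rules for every prior with a proper posterior.

**Remark 2.** Theorem 1 fails for every $\beta>1$. Take $d=1$, $q=\frac12\phi_{h^4}+\frac12\phi_1$, $\mu=\frac12(\delta_h+\delta_{-h})$ and $E=[-2h,2h]$. Then

$$2^{-s}\max(q_h,q_{-h})\le k_\mu^s\le\max(q_h,q_{-h}).$$

As $h\downarrow0$, the integrals of this maximum over $E$ and $E^c$ tend to $1$ and $1/2$. Since $s<1$,

$$\liminf\int_E\hat q_\mu\ge\frac{2^{-s}}{2^{-s}+1/2}>\frac12=\lim\int_Eq,$$

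which violates (7).

### 3.2. A lower bound for all competitors

**Theorem 2.** *Let $0<\alpha<1$, $q\in\mathcal P$ and $\int q^{1+\alpha}<\infty$. For every probability measure $\mu$, the following hold.*

1. *Every density $g$ satisfies*
$$\rho_\mu(g)\ \ge\ \frac{1+t}{2}\,\rho_\mu(\hat q_\mu)\ \ge\ \frac12\,\rho_\mu(\hat q_\mu). \tag{8}$$
2. *Every plug-in density $q_a$, $a\in\mathbb R^d$, satisfies $\rho_\mu(q_a)\ge\rho_\mu(\hat q_\mu)$, strictly if $\mu$ is nondegenerate.*

*Proof.* For $u\ge0$,

$$u^{1+\alpha}=\alpha(1+\alpha)\int_0^\infty(u-a)_+\,a^{\alpha-1}\,da.$$

Theorem 1 therefore gives $\int\hat q_\mu^{\,1+\alpha}\le\int q^{1+\alpha}$. Thus $t\le v\le1$, and by (5),

$$\rho_\mu(\hat q_\mu)\le A\{1-t^2+(1-t)^2\}=2A(1-t). \tag{9}$$

Since $\rho_\mu(g)\ge A(1-t)(1+t)$, part 1 follows.

For part 2, we have $\|q_a^\beta\|_2=\|f\|_2$, so (4) gives $\rho_\mu(q_a)\ge2A(1-t)$. Suppose equality holds with $\mu$ nondegenerate. Then $f*\mu=t\,f(\cdot-a)$ with $t<1$. The characteristic function of $\mu$ has modulus greater than $t$ near the origin, so the Fourier transform of $f$ vanishes almost everywhere there. The convolution of $f$ with a product Fejér kernel of sufficiently small spectrum is then zero. This is impossible, since that kernel is positive almost everywhere and $f$ is nonnegative and nonzero. □

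**Corollary 1.** *Under the assumptions of Theorem 2:*

1. *For every proper prior, the Bayes risk of $\hat q_\pi$ is at most that of every plug-in estimator and at most twice that of any estimator. In particular, no estimator has less than half the frequentist risk of $\hat q_\pi$ at every $\theta$.*
2. *If $X$ has any density $p(x-\theta)$ on $\mathbb R^d$, then $\hat q_U$ dominates the plug-in estimator $q(y-X)$, and its risk is at most $2/(1+t)$ times the minimax risk.*

*Proof.* For part 1, integrate Theorem 2 over the marginal law of $X$. For part 2, combine Theorem 2 with Proposition 2. □

### 3.3. Sharpness of the bound

The factor $(1+t)/2$ in (8) is attained in the limit, for every limiting value of $t$ in $(0,1)$.

**Theorem 3.** *Fix $0<\alpha<1$ and $0<\varepsilon<1$.*

1. *(Flat prior, fixed dimension.) Let $q$ be any density on $\mathbb R^d$ with $\int q^{1+\alpha}<\infty$, and let $X-\theta$ have density $\varepsilon\phi_{1/n}+(1-\varepsilon)\phi_n$. As $n\to\infty$, we have $t\to\varepsilon$, and the ratio of the risk of $\hat q_U$ to the minimax risk tends to $2/(1+\varepsilon)$.*
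2. *(Normal model, fixed variances.) Let $X\sim\mathcal N_d(\theta,\sigma_x^2I_d)$, $q=\phi_{\sigma_y^2}$ and*
$$\pi=\varepsilon\delta_0+(1-\varepsilon)\mathcal N_d(0,d^{-3/4}I_d).$$
*As $d\to\infty$, the ratio of the Bayes risk of $\hat q_\pi$ to the infimum of the Bayes risk tends to $2/(1+\varepsilon)$.*

*Proof.* For part 1, let $m\in\{s,2\}$. Then $f*\phi_{1/n}\to f$ in $L_m$. Also $f*\phi_n\to0$ in $L_m$. Indeed, since $m>1$, we have $\|h*\phi_n\|_m\le\|h\|_1\|\phi_n\|_m\to0$ for $h$ in the dense subspace $L_1\cap L_m$, and convolution with $\phi_n$ is a contraction of $L_m$.

Thus $k_\mu\to\varepsilon f$ in both norms, so $t\to\varepsilon$ and $v\to1$. By (5) and Proposition 2, the two risks tend to $2A(1-\varepsilon)$ and $A(1-\varepsilon^2)$.

For part 2, put $\tau=d^{-3/4}$. The two components of the prior give $X$ the densities $\phi_{\sigma_x^2}$ and $\phi_{\sigma_x^2+\tau}$. Their Kullback–Leibler divergence is $O(d\tau^2)\to0$. By Pinsker's inequality, the posterior probability $e(X)$ of $\{0\}$ satisfies

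$$\mathbb E|e(X)-\varepsilon|=\varepsilon(1-\varepsilon)\|\phi_{\sigma_x^2}-\phi_{\sigma_x^2+\tau}\|_1\to0.$$

The other posterior component is normal with variance $\tau'=\tau\sigma_x^2/(\tau+\sigma_x^2)$ in each coordinate, and $d\tau'\to\infty$. By (6), both $t-e(x)$ and $\|k_\mu\|_s-e(x)$ tend to zero uniformly in $x$.

Hence $t\to\varepsilon$ and $v\to1$ in probability. Both lie in $[0,1]$ by Theorem 1. Taking expectations in (5), the two Bayes risks divided by $A$ tend to $2(1-\varepsilon)$ and $1-\varepsilon^2$. □

Letting $\varepsilon\downarrow0$ shows that the constant 2 cannot be lowered in Theorem 2 or in either part of Corollary 1.

### 3.4. Unbounded improvement outside the class

It matters that the mixing is over a scalar variance.

**Example 2 (Two non-proportional covariances).** Let $d=2$ and $X\sim\mathcal N_2(\theta,n^{-2}I_2)$. Let $q=\frac12\phi_1+\frac12h_n$, where $h_n$ is the $\mathcal N_2(0,\operatorname{diag}(n^{-4},n^6))$ density. Write $f=(\phi_1/2)^\beta+e_n$, so that $0\le e_n\le h_n^\beta$. Then

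$$\|e_n\|_2^2\le\|h_n\|_\infty^\alpha=(2\pi n)^{-\alpha}\to0.$$

Applying (6) to each coordinate of $h_n$ gives

$$\|e_n*\phi_{n^{-2}}\|_s\le(1+\beta n^2)^{-(s-1)/(2s)}\to0.$$

For the flat prior, $k_\mu$ therefore tends to $(\phi_1/2)^\beta$ in both $L_2$ and $L_s$, while $f$ has the same limit in $L_2$. Thus $t\to1$ and $v\to2^\beta$. The risk of $\hat q_U$ divided by $A$ tends to $(2^\beta-1)^2>0$, whereas the minimax risk divided by $A$ tends to zero. Their ratio is unbounded, for every $0<\alpha<1$.

For independent and identically distributed coordinates, nothing lies between the factor two and exponential growth. For $q(y)=\prod_{i=1}^dq_1(y_i)$, define

$$K_d=\sup_{\mu\text{ nondegenerate}}\ \frac{\rho_\mu(\hat q_\mu)}{\inf_g\rho_\mu(g)}.$$

**Theorem 4.** *Let $0<\alpha<1$, and let $q_1$ be a density on $\mathbb R$ with $\int q_1^{1+\alpha}<\infty$.*

1. *Either $K_d=2$ for all $d$, or there is $V>1$ such that $K_d\ge(V^d-1)^2$ for all $d$. The first alternative holds if $q_1\in\mathcal C$.*
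2. *Let $q_1$ be the standard normal density conditioned on $[-T,T]$, with $T$ sufficiently large depending on $\alpha$. Then the second alternative holds. More precisely, for every sufficiently small $\sigma>0$, depending on $\alpha$ and $T$, there is $V>1$ with the following property. For all $d$ and $X\sim\mathcal N_d(\theta,\sigma^2I_d)$, the risk of $\hat q_U$ is at least $A(V^d-1)^2$, while every plug-in estimator has risk at most $2A$.*

*Proof.* For part 1, suppose first that $v\le1$ for every $\mu$ in dimension one. Lemma 2 in the appendix, with $\Psi(u)=u^{1+\alpha}$, gives $v\le1$ in every dimension. Then (9) holds and $K_d\le2$. Equality follows from Theorem 3(1). By Theorem 1, this case includes $q_1\in\mathcal C$.

Otherwise, some univariate $\mu$ has $v=V>1$. For $\mu^{\otimes d}$, the two numbers in (3) are $t^d$ and $V^d$. By (5), the risk of (2) is at least $A(V^d-1)^2$, and the optimal risk is at most $A$.

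For part 2, the bound $2A$ follows from (1), since $f\ge0$. By the preceding paragraph and Proposition 2, it remains to show that $v>1$ when $d=1$ and $\mu=\mathcal N(0,\sigma^2)$.

Let $\eta=f(T)$. Then $f-\eta\mathbf 1_{[-T,T]}$ is Lipschitz with compact support, so

$$\|f(\cdot-h)-f\|_2\le\eta\sqrt{2|h|}+C|h|$$

for a constant $C$. If $N,N'$ are independent standard normal variables, then as $\sigma\downarrow0$,

$$\|f\|_2^2-\|k_\mu\|_2^2=\tfrac12\,\mathbb E\|f(\cdot-\sigma N)-f(\cdot-\sigma N')\|_2^2\le\frac{2\eta^2}{\sqrt\pi}\,\sigma+o(\sigma).$$

Hence

$$t\ge1-\frac{\eta^2}{\sqrt\pi\,\|f\|_2^2}\,\sigma-o(\sigma). \tag{10}$$

Next, $1-\|k_\mu\|_s^s=\int(f^s*\mu-k_\mu^s)$, and the integrand is nonnegative. At $y=T-\sigma z$ it tends to $\eta^s\{\Phi(z)-\Phi(z)^s\}$, where $\Phi$ is the standard normal distribution function. Put $c_s=\int(\Phi-\Phi^s)\in(0,\infty)$. Fatou's lemma gives

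$$\|k_\mu\|_s\le1-\frac{c_s\eta^s}{s}\,\sigma+o(\sigma). \tag{11}$$

As $T\to\infty$, we have $\eta\to0$, and $\|f\|_2$ has a positive limit. Since $s<2$, for large $T$ we have $c_s\eta^s/s>\eta^2/(\sqrt\pi\|f\|_2^2)$. For such $T$ and small $\sigma$, (10) and (11) give $t>\|k_\mu\|_s$, that is, $v>1$. □

## 4. Conclusion and perspectives

For $0<\alpha<1$, the normalized power mean is not the Bayes rule under S-Hellinger loss. For scale mixtures of normals with $\int q^{1+\alpha}<\infty$, it nevertheless does at least as well as every plug-in estimator in posterior risk, and that risk can be reduced by at most one half. The constant is sharp. The guarantee can be lost by truncating a normal target arbitrarily far in its tails, so log-concavity is not enough.

Our bounds concern posterior, Bayes and maximum risks. They do not limit the gain from shrinkage at a single value of $\theta$. We leave open an explicit description of all densities in the first alternative of Theorem 4, and the case of unknown scale.

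## 5. Appendix

Throughout the appendix, $0<\beta\le1$, so $s\ge1$.

### 5.1. Auxiliary lemmas

Call $g:\mathbb R^d\to(0,\infty)$ *$\lambda$-regular* if $\log g(y)+\lambda|y|^2$ is convex. This property is preserved by translations and, by Hölder's inequality, by mixtures with finite values. If $g_1,g_2$ are $\lambda$-regular and $a_1,a_2\ge0$, then $g_1^{a_1}g_2^{a_2}$ is $(a_1+a_2)\lambda$-regular.

For a density $g$, put

$$P_g(b)=\int_{B_b}g,\qquad M_g(b)=\sup_{|E|=|B_b|}\int_Eg .$$

**Lemma 1.** *Let $g$ be a $\lambda$-regular density with $\lambda>0$, and let $\Gamma(b)=\int_{B_b}e^{-\lambda|y|^2}dy$. Then $P_g/\Gamma$ and $M_g/\Gamma$ are nondecreasing on $(0,\infty)$.*

The second assertion is a form of the level-set monotonicity of Nicola and Tilli (2022) and Kalaj (2024, Theorem 2.2). We give a proof that needs no smoothness.

*Proof.* The function $G(y)=g(y)e^{\lambda|y|^2}$ is convex. The mean of $G(be)$ over unit vectors $e$ is an even convex function of $b$, hence nondecreasing for $b\ge0$. The ratio $P_g(b)/\Gamma(b)$ averages these means over $[0,b]$ with a fixed weight function, so it is nondecreasing.

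For $a>0$, let $E_a=\{g>a\}$, an open set of finite volume, and define $R(a)$ by $|E_a|=|B_{R(a)}|$. Suppose that $E_a$ is nonempty. Fix $\delta>0$ and put

$$\eta=\sqrt{R(a)^2+\delta}-R(a).$$

For $z\in E_a$, a supporting hyperplane of $\log G$ at $z$ gives $C>0$ and $z_0$ such that

$$g(y)\ge Ce^{-\lambda|y-z_0|^2}\quad\text{for all }y,$$

with equality at $z$. The right side exceeds $a$ exactly on a ball $z_0+B_b$. This ball contains $z$ and lies in $E_a$, so $b\le R(a)$.

The right side exceeds $ae^{-\lambda\delta}$ on $z_0+B_{\sqrt{b^2+\delta}}$. This larger ball contains $z+B_\eta$, because $\sqrt{b^2+\delta}-b\ge\eta$. Therefore $E_{ae^{-\lambda\delta}}\supset E_a+B_\eta$, and the Brunn–Minkowski inequality yields

$$R(ae^{-\lambda\delta})\ge R(a)+\eta=\sqrt{R(a)^2+\delta}. \tag{12}$$

The symmetric decreasing rearrangement of $g$ has radial profile $g^*(b)=\sup\{a:R(a)>b\}$. By (12), $g^*(\sqrt{b^2+\delta})\ge e^{-\lambda\delta}g^*(b)$, so $g^*(b)e^{\lambda b^2}$ is nondecreasing. Since $M_g(b)=\int_{B_b}g^*(|y|)\,dy$, the same averaging argument finishes the proof. □

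**Lemma 2.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be convex with $\Psi(0)=0$. Consider the following property of a density $q$:*

$$\int\Psi(c\,\hat q_\mu)\le\int\Psi(c\,q)\quad\text{for all }c\ge0\text{ and all probability measures }\mu. \tag{13}$$

*If $q_1$ and $q_2$ have this property, so does $q(y_1,y_2)=q_1(y_1)q_2(y_2)$.*

*Proof.* Write $f_i=q_i^\beta$. For almost every $y_2$, we have $k_\mu(\cdot,y_2)=f_1*\nu$, where

$$\nu(S)=\int\mathbf 1_S(\theta_1)f_2(y_2-\theta_2)\,\mu(d\theta)$$

is a finite measure. Under $\hat q_\mu$, the conditional density of $y_1$ given $y_2$ is therefore of the form (2) for $q_1$. Likewise, the conditional density of $y_2$ given $y_1$ is of the form (2) for $q_2$.

The marginal density $m$ of $y_2$ is a mixture of the latter conditional densities. Jensen's inequality and (13) for $q_2$ give $\int\Psi(c'm)\le\int\Psi(c'q_2)$ for every $c'\ge0$. Applying (13) for $q_1$ at fixed $y_2$, and then this inequality at fixed $y_1$, we obtain

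$$\iint\Psi(c\,\hat q_\mu)\le\iint\Psi\big(c\,q_1(y_1)m(y_2)\big)\le\iint\Psi\big(c\,q_1(y_1)q_2(y_2)\big).\qquad\square$$

### 5.2. Proof of Theorem 1

We build $f$ as a maximum of Gaussian functions, adding narrower ones one at a time. An auxiliary inequality, carried through the induction, controls the change in the normalizing constant.

**Step 1: the induction statement.** Fix $\mu$, and suppose first that

$$f(y)=\max_{1\le i\le n}a_ie^{-\lambda_i|y|^2},\qquad a_i>0,\quad 0<\lambda_1<\dots<\lambda_n. \tag{14}$$

Here $f$ need not be normalized. Set

$$J=\int f^s,\qquad q=\frac{f^s}{J},\qquad k=f*\mu,\qquad Z=\int k^s,\qquad \hat q=\frac{k^s}{Z},$$

and

$$w(u)=\frac{f(u)}{Z}\int k(u+\theta)^{s-1}\mu(d\theta).$$

By Fubini's theorem, $w$ is a density. It is the density of the residual $y-\theta$ under the joint law $Z^{-1}k(y)^{s-1}f(y-\theta)\,dy\,\mu(d\theta)$, whose $y$-marginal is $\hat q$.

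We prove by induction on $n$ that

$$P_w(b)\le P_q(b)\quad\text{and}\quad M_{\hat q}(b)\le P_q(b)\qquad\text{for all }b>0. \tag{15}$$

The functions $f$ and $k$ are bounded and $\lambda_n$-regular. Since $s\ge1$, both $w$ and $\hat q$ are $s\lambda_n$-regular, so Lemma 1 applies to them with $\lambda=s\lambda_n$.

If $n=1$, then $P_q$ is proportional to $\Gamma$. The ratios $P_w/P_q$ and $M_{\hat q}/P_q$ are nondecreasing and tend to 1 at infinity. This proves (15).

**Step 2: the normalizing constants.** Let $n\ge2$, and let $f_0$ be the maximum of the first $n-1$ terms in (14). In Steps 2 and 3, the subscript $0$ marks the objects built from $f_0$, for which we assume (15). The ratio

$$\frac{f(y)}{f_0(y)}=\max\left\{1,\ \min_{i<n}\frac{a_n}{a_i}e^{-(\lambda_n-\lambda_i)|y|^2}\right\}$$

is bounded and nonincreasing in $|y|$. If it is identically 1, there is nothing to prove. Otherwise there is $R\in(0,\infty)$ such that

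$$f(y)=a_ne^{-\lambda_n|y|^2}\ \text{ on }B_R,\qquad f=f_0\ \text{ outside }B_R. \tag{16}$$

Put $h=(f/f_0)^s$. Jensen's inequality for the probability measure $f_0(y-\theta)\mu(d\theta)/k_0(y)$ gives

$$k(y)^s\le k_0(y)^{s-1}\int h(y-\theta)f_0(y-\theta)\,\mu(d\theta).$$

Integrating over $y$ yields $Z\le Z_0\int hw_0$.

The function $h-1$ is a nonnegative mixture of indicators of centered balls. The first inequality of (15) for $f_0$ therefore gives $\int hw_0\le\int hq_0=J/J_0$. Hence

$$\frac{Z_0}{Z}\ge\frac{J_0}{J}. \tag{17}$$

**Step 3: radii $b\ge R$.** We have $f\ge f_0$, $k\ge k_0$ and $s\ge1$. Together with (17), these give the pointwise bounds

$$w\ge\frac{J_0}{J}\,w_0,\qquad \hat q\ge\frac{J_0}{J}\,\hat q_0.$$

By (16), $q=(J_0/J)q_0$ outside $B_R$. Thus, for $b\ge R$ and $|E|=|B_b|$, the induction hypothesis gives

$$\int_{B_b^c}w\ge\frac{J_0}{J}\int_{B_b^c}q_0=\int_{B_b^c}q,\qquad \int_{E^c}\hat q\ge\frac{J_0}{J}\int_{B_b^c}q_0=\int_{B_b^c}q.$$

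Taking complements proves (15) for $b\ge R$.

**Step 4: radii $b<R$.** By (16), $P_q$ is proportional to $\Gamma$ on $(0,R]$, with $\lambda=s\lambda_n$. By Lemma 1, the ratios $P_w/P_q$ and $M_{\hat q}/P_q$ are nondecreasing on this interval. By Step 3 they are at most 1 at $R$. This completes the induction.

Now let $a>0$ and $E=\{\hat q>a\}$, and choose $b\ge0$ with $|B_b|=|E|$. Then (15) gives

$$\int(\hat q-a)_+=\int_E\hat q-a|E|\le\int_{B_b}(q-a)\le\int(q-a)_+.$$

So $\hat q\prec q$ whenever $f$ has the form (14).

**Step 5: the general case.** Let $q=e^{-\psi(|y|^2)}\in\mathcal C$. Every supporting line of $\psi$ has positive slope, since otherwise $q$ would not be integrable. The concave function $\psi$ is the infimum of supporting lines chosen at the positive rationals. Hence $f=q^\beta$ is, away from the origin, an increasing limit of functions $f_j$ of the form (14).

By monotone convergence, $f_j^s\to q$ and $(f_j*\mu)^s\to k_\mu^s$ in $L_1$. The corresponding normalized densities also converge in $L_1$. The functional $g\mapsto\int(g-a)_+$ is continuous on $L_1$, so $\hat q_\mu\prec q$.

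Finally, majorization for all $\mu$ is property (13) with $\Psi(u)=(u-1)_+$. Lemma 2 extends it from $\mathcal C$ to $\mathcal P$. □
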